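# Instance-Wise Limits of Smoothed Online Combinatorial Optimization Using Imperfect Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed online combinatorial optimization, a learner picks decisions from a finite set, pays for changing them, and receives imperfect predictions of future cost parameters. When the error of an $s$-step prediction made at time $t$ has order $s^a/t^b$ with $b<a+1$, Wang, Song, Theocharous and Mahadevan obtain dynamic regret $O(T^{1-b/(a+1)})$. We ask which instances admit a better rate. If the parameter set is convex, only trivial ones do: either one decision is optimal for every parameter, or the rate is tight for that very instance, even for randomized algorithms. This dichotomy extends to every monotone pattern of uncertainties. If the parameter set is finite and the costs are rational, the regret is either bounded or of order $T^{1-b/a}$ (for $b<a$). Rationality is essential. In a rental problem with two decisions and two parameters, the minimax regret per round with lookahead $W$ is, within a factor of 16, the distance from the rent to the nearest fraction with denominator at most $W$. The optimal regret exponent is therefore determined by the irrationality exponent of the rent.

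## 1 Introduction

We study the model of Wang et al. (2023). In each round a learner selects a combinatorial decision, pays a cost that depends on an unknown parameter, and pays a metric switching cost. A predictive model supplies estimates of all future parameters, with error bounds. Performance is measured by dynamic regret.

Their algorithm plans over a window whose total uncertainty is comparable to the switching cost, and it loses a constant per window. Write

$$\Phi_\rho(T)=\begin{cases}T^{1-\rho}&\rho<1,\\ \log T&\rho=1,\\ \log\log T&\rho>1.\end{cases}$$

For errors of order $s^a/t^b$, their upper bound is $O(\Phi_{b/(a+1)}(T))$. Their lower bound is $\Omega(\Phi_b(T))$ for $b\le1$ and constant for $b>1$. It does not depend on $a$, and it comes from an instance with no switching cost.

One hard instance would close this gap. It would not tell us whether a given assignment, routing or scheduling problem has structure that a better algorithm could exploit. We therefore fix an arbitrary instance and ask for its own minimax regret.

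### Main Contribution

Our main result is that dynamic planning windows are optimal on every nontrivial instance with a convex parameter set. We also show how far the regret can fall without that hypothesis.

- Suppose any two parameters are joined by a path of finite length. Then either one decision is always optimal, or the minimax regret is proportional to the number of planning windows (Theorem 3.1). We need no linearity, smoothness or genericity of the cost. All three upper bounds of Wang et al. (2023), including $\log\log T$, are then tight on each such instance (Corollary 3.2).
- For finitely many parameters and rational costs, the regret is either bounded or of order $\Phi_{b/a}(T)$ (Theorem 4.1).
- For a rental problem with rent $\alpha$, we determine the minimax regret up to absolute constants for every rent, lookahead and horizon (Theorem 5.1). If $\alpha$ has irrationality exponent $\mu$, the optimal regret exponent is $\max\{0,\,1-\frac ba\cdot\frac{\mu}{\mu-1}\}$ (Corollary 5.2).

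For example, take $a=1$ and $b=1/4$. Convex parameter sets allow only bounded regret or $T^{7/8}$. Finite rational instances allow only bounded regret or $T^{3/4}$. The rental problem realizes every exponent in $[1/2,3/4]$.

### 1.1 Related Work

**Planning with predictions.** The closest work is Wang et al. (2023), and our window-counting upper bounds use their argument. Wang et al. (2017) earlier chose a window size to balance prediction error against migration cost in service placement. For smooth, strongly convex problems, Li, Qu and Li (2020) and Li and Li (2020) give upper and lower bounds in which the influence of distant rounds decays exponentially. Lin, Goel and Wierman (2020) study the power and limits of lookahead for competitive ratios. The lower bounds in these papers use specially chosen costs. To our knowledge, none in this literature applies to every nontrivial instance.

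**Delay games and weighted automata.** Holtmann, Kaiser and Thomas (2012) show that a regular game that can be won with finite lookahead can be won with constant lookahead. Theorem 4.1 adapts their semigroup game to min-plus matrices and extracts a regret rate from it. Filiot et al. (2017) study bounded regret for weighted automata without lookahead.

**Other sources of ideas.** Classifying finite games by their regret is the program carried out for partial monitoring by Bartók et al. (2014). Our lower bounds contain the rent-or-buy dilemma of Karlin et al. (1988). Section 5 uses codings of circle rotations, whose extremal role in control goes back at least to Hajek (1985). It also uses a martingale inside a bid-ask spread, a device from the theory of transaction costs (Jouini and Kallal, 1995).

## 2 Problem Statement

An *instance* consists of:

- a finite metric space $(\mathcal X,d)$ with $n\ge2$ points, diameter $B$ and smallest positive distance $\beta$;
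- an initial decision $x_0$;
- a bounded subset $\Theta$ of a normed space;
- a cost $f:\mathcal X\times\Theta\to\mathbb R_{\ge0}$ that is $L$-Lipschitz in the parameter.

In round $t$ the learner receives predictions $\theta^{(t)}_s\in\Theta$, for $s\ge t$, with $\|\theta^{(t)}_s-\theta_s\|\le\epsilon^{(t)}_s$. It chooses $x_t$, observes $\theta_t$, and pays $f(x_t,\theta_t)+d(x_{t-1},x_t)$. The regret $\mathrm{Reg}_T$ is its cost over $T$ rounds minus the least cost of any decision sequence starting from $x_0$.

As in Wang et al. (2023), the *profile* $\epsilon^{(t)}_s\in[0,\infty]$ is nondecreasing in $s$ and nonincreasing in $t$. Two profiles recur:

- A *polynomial profile* has $\epsilon^{(t)}_{t+s-1}\asymp s^a/t^b$ with $a,b\ge0$. Here $\asymp$ means equality up to constant factors.
- *Lookahead $W$* has $\epsilon^{(t)}_s=0$ for $s<t+W$ and $\epsilon^{(t)}_s=\infty$ otherwise.

**Definition 2.1.** The *minimax regret* of an instance under a profile is $R_T=\inf\sup\mathbb E[\mathrm{Reg}_T]$. The infimum is over randomized algorithms that know the instance, the profile and $T$. The supremum is over valid sequences of parameters and predictions, fixed in advance.

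For a lower bound, it suffices to give a random input that is hard for every deterministic learner. All our upper bounds are deterministic.

We add up losses using a local notion of regret. For a word $w=w_1\cdots w_h$ over $\Theta$, let

$$M_w(x,y)=\min_{y_1,\dots,y_h}\ \sum_{i=1}^h\big[f(y_i,w_i)+d(y_{i-1},y_i)\big]+d(y_h,y),\qquad y_0=x.$$

The triangle inequality gives

$$M_{ww'}(x,z)=\min_y\,[M_w(x,y)+M_{w'}(y,z)].\tag{1}$$

For an interval of rounds $J=[i,j]$, let $\mathrm{cost}_J$ be the learner's cost in $J$, and put $\mathrm{Loc}(J)=\mathrm{cost}_J-M_{\theta_i\cdots\theta_j}(x_{i-1},x_j)$.

**Lemma 2.2.** We have $\mathrm{Loc}(J)\ge0$ and $\mathrm{Reg}_T\ge\mathrm{Loc}([1,T])$. If $J_1,J_2,\dots$ are disjoint subintervals of $J$, then $\mathrm{Loc}(J)\ge\sum_i\mathrm{Loc}(J_i)$. For every decision $y$,

$$\mathrm{Loc}(J)\ge\mathrm{cost}_J-\sum_{t\in J}f(y,\theta_t)-2B.\tag{2}$$

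*Proof.* The learner's own decisions and the constant sequence $y$ are candidates in the definition of $M$. This gives nonnegativity and (2). The offline optimum is at most $M_{\theta_1\cdots\theta_T}(x_0,x_T)$. For superadditivity, complete the $J_i$ to a partition of $J$ and apply (1). ∎

### 2.1 Examples: Streaming Systems and Server Rental

In the streaming example of Wang et al. (2023), $k$ topics are assigned to $m$ servers and the cost is the makespan. Take traffic in $[0,1]^k$ with $k>m\ge2$. Every assignment puts two topics on one server, so it is suboptimal when only those two carry traffic. Hence no assignment is always optimal.

In the *rental problem*, a server is off ($x=0$) or on ($x=1$), and a request is absent ($\theta=0$) or present ($\theta=1$). The rent is $\alpha\in(0,1)$ per round, a missed request costs 1, and a switch costs $1/2$:

$$f(x,\theta)=\alpha x+(1-x)\theta,\qquad d(0,1)=\tfrac12.$$

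**Paper structure.** Sections 3 and 4 give the two dichotomies. Section 5 treats the rental problem. The longer proofs appear in full in the appendix.

## 3 Continuous Parameter Sets

Put $\bar\epsilon=\min(1,\epsilon)$. Split time into consecutive *windows*, where a window starting in round $t$ ends in the first round $t'$ with $\sum_{s=t}^{t'}\bar\epsilon^{(t)}_s\ge1$. If there is no such round, the window never ends. Let $I_T$ be the number of windows that start by round $T$. This number depends only on the profile.

Call a decision *dominant* if it minimizes $f(\cdot,\theta)$ for every $\theta\in\Theta$.

**Theorem 3.1.** *Suppose any two points of $\Theta$ are joined by a path of finite length in $\Theta$.*

1. *If there is a dominant decision, then $R_T\le B$.*
2. *Otherwise there are constants $c,C>0$, depending only on the instance, such that for every profile and every $T$,*
$$c\,I_T-C\le R_T\le C\,I_T.$$

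*Proof sketch.* The work lies in the lower bound. A single parameter at which two decisions tie is not enough, because their costs may touch to high order or agree on a whole region. We instead use a connectedness argument to find a finite *word* of parameters on which two optimal decisions tie with different derivatives. We repeat this word. A visible perturbation invites the learner to switch. A later perturbation, spread thinly enough to hide in the prediction error, decides whether switching was right. A bounded number of windows is enough to hide it. See Appendix A. ∎

**Corollary 3.2.** *In case 2, every polynomial profile gives $R_T\asymp\Phi_{b/(a+1)}(T)$ as $T\to\infty$. For an arbitrary profile, $R_T=o(T)$ if and only if $I_T=o(T)$.*

*Proof.* A sum of the $\bar\epsilon$ reaches 1 exactly when the corresponding sum of the $\epsilon$ does. So a window starting at $t$ has length $\asymp t^{b/(a+1)}$. For an increasing sequence of positive integers,

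$$t_{i+1}-t_i\asymp t_i^{\rho}\quad\Longrightarrow\quad\#\{i:t_i\le T\}\asymp\Phi_\rho(T),\tag{3}$$

because $\Phi_\rho(t_{i+1})-\Phi_\rho(t_i)$ eventually lies between two positive constants. The second claim is immediate from Theorem 3.1. ∎

In particular, the rates of Wang et al. (2023) are optimal for the streaming example under every switching metric.

Finite length cannot be dropped from the hypothesis. The Koch curve has a parametrization $\kappa$ on $[0,1]$ with $|u-v|\asymp\|\kappa(u)-\kappa(v)\|^p$, where $p=\log4/\log3$. Let $\Theta$ be this curve, $\mathcal X=\{0,1\}$ and $f(x,\kappa(u))=|x-u|$. This cost is Lipschitz and has no dominant decision. A prediction with error $\epsilon$ locates $u$ within $O(\epsilon^p)$. Applying Corollary 3.2 to the parameter $u$ gives $R_T=O(\Phi_{pb/(pa+1)}(T))$, which is a better rate when $0<b\le a+1$.

## 4 Finite Parameter Sets with Rational Costs

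When $\Theta$ is finite, an accurate enough prediction is exact. A polynomial profile with $a>0$ then amounts to a lookahead of order $t^{b/a}$.

**Theorem 4.1.** *Let $\Theta$ be finite, and let $f$ and $d$ take rational values. Exactly one of the following holds.*

1. *Some finite lookahead gives $R_T=O(1)$, and so does every polynomial profile with $a,b>0$.*
2. *There are constants $c,C>0$ such that $cT/W-C\le R_T\le B\lceil T/W\rceil$ for every lookahead $W\ge1$ and every $T$. Every polynomial profile with $a,b>0$ gives $R_T\asymp\Phi_{b/a}(T)$.*

The proof is in Appendix B. Case 1 can occur without a dominant decision, as the rental problem with rational rent will show.

For case 2, take $\mathcal X=\{0,1\}$, $d(0,1)=1$, $\Theta=\{-1,0,1\}$ and $f=1+x\theta$. Present $1,1,1,-1$, then $W$ zeros, then three copies of a uniformly random sign. Whatever the learner chooses in the fourth round, one of the two signs forces local regret at least 1. Now repeat with independent signs.

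## 5 Finite Parameter Sets with Irrational Costs

A single irrational cost destroys the dichotomy. Let

$$\Delta_W(\alpha)=\min\{|\alpha-p/q|:p,q\in\mathbb Z,\ 1\le q\le W\}.$$

**Theorem 5.1.** *For the rental problem with any rent $\alpha\in(0,1)$, any lookahead $W\ge1$ and any $T$,*

$$\tfrac1{16}\,T\,\Delta_W(\alpha)-3\ \le\ R_T\ \le\ T\,\Delta_W(\alpha).$$

*Proof sketch.* If the rent is $p/q$, lookahead $q$ is enough to play exactly optimally. Rounding the rent then gives the upper bound. For the lower bound, we concatenate random pieces of the rotation by $\alpha$. Their lengths are the denominators of the two Farey neighbors of $\alpha$. The pieces overlap so well that $W$ rounds of lookahead cannot reveal which piece is about to begin. The learner is then betting on a martingale, while the offline player knows its steps. See Appendix C. ∎

The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $\alpha$ is the supremum of those $\nu$ for which $|\alpha-p/q|\le q^{-\nu}$ has infinitely many solutions. We read $\mu/(\mu-1)$ as 1 when $\mu=\infty$. The number $\alpha$ is *badly approximable* if $|\alpha-p/q|\ge c/q^2$ for some $c>0$ and all fractions $p/q$.

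**Corollary 5.2.** *For irrational rent $\alpha$ and a polynomial profile with $a,b>0$,*

$$\limsup_{T\to\infty}\frac{\log(1+R_T)}{\log T}=\max\Big\{0,\ 1-\frac ba\cdot\frac{\mu}{\mu-1}\Big\}.$$

*If $\alpha$ is badly approximable and $2b<a$, then $R_T\asymp T^{1-2b/a}$.*

The proof is in Appendix D. Every $\mu\in[2,\infty]$ is the exponent of some number, and by Roth's theorem every irrational algebraic number has $\mu=2$ (see Bugeaud, 2004). So when $2b<a$, every regret exponent in $[1-2b/a,\,1-b/a]$ occurs, and irrational algebraic rents give the smallest. If also $a<2$, this is below even the rate $T^{1-b}$ of the lower-bound instance of Wang et al. (2023).

## 6 Conclusion

With a convex parameter set, no combinatorial structure improves the order of regret of dynamic planning windows, unless one decision is always optimal. With a finite parameter set, improvement is possible, and its extent can depend on the arithmetic of the costs. The constants in Theorems 3.1 and 4.1 depend on the instance, and we have not optimized them. We also leave open the full list of rates for general disconnected parameter sets.

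# Appendix

## A Proof of Theorem 3.1

In case 1, the learner moves to a dominant decision and stays there.

The upper bound in case 2 is the argument of Wang et al. (2023). At the start $t$ of each window, compute the best plan for the predicted parameters and follow it. This costs at most $2L\sum_s\|\theta_s-\theta^{(t)}_s\|\le4L\max(1,\operatorname{diam}\Theta)$ more than the best plan from the same starting decision. That plan costs at most $B$ more than the offline optimum pays in the window.

We turn to the lower bound. For each decision, choose a parameter at which it is not optimal. Pass a 1-Lipschitz path $\gamma:[0,\ell]\to\Theta$ through these parameters. We use only parameters and predictions on this path, and we write $u$ for $\gamma(u)$.

Subtracting the same amount from all costs in a round changes neither regret nor local regret. So we may use the costs

$$g_x(u)=f(x,\gamma(u))-\min_y f(y,\gamma(u)).$$

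These are Lipschitz and nonnegative, and none vanishes identically. The set $A(u)=\{x:g_x(u)=0\}$ is never empty.

### A.1 A First-Order Tie

**Lemma A.1.** *For every $\eta>0$ there are $v_1,\dots,v_{k-1}\in[0,\ell]$ and $u\in(0,\ell)$ with the following properties. All the $g_x$ are differentiable at $u$. The minimum over $x$ of*

$$G_x=\sum_{i<k}g_x(v_i)+g_x(u)$$

*is at most $\eta$. Two of its minimizers have different values of $g_x'(u)$.*

*Proof.* Let $u^*$ be the largest number such that some $g_x$ vanishes on $[0,u^*]$, and let $P$ be the set of these $x$. Then $u^*<\ell$. By continuity, there is an interval $N=[u^*,u^*+r]\subseteq[0,\ell]$ with $r>0$ such that

- $A(u)\subseteq A(u^*)$ for all $u\in N$, and
- $g_x\le\eta/2$ on $[0,u^*+r]$ for all $x\in P$.

Let $Q$ be inclusion-minimal among the nonempty sets $P\cap A(u_1)\cap\dots\cap A(u_j)$ with $j\ge0$ and $u_i\in N$. By minimality, each $A(u)$ with $u\in N$ either contains $Q$ or is disjoint from it. By the choice of $u^*$, the second possibility occurs. So the Lipschitz function $h=\min_{x\in Q}g_x$ is zero at $u^*$ and positive somewhere in $N$. Lipschitz functions are absolutely continuous, so there is an interior point $u$ of $N$ at which $h$ and all the $g_x$ are differentiable and $h'(u)>0$. Fix this $u$.

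For each $x\notin Q$, some point of $[0,u^*+r]$ has positive cost for $x$ and zero cost for all of $Q$. Indeed, take a point of $[0,u^*]$ if $x\notin P$, and one of the $u_i$ otherwise. Repeating these points gives a word $\bar v_1,\dots,\bar v_{k-1}$ whose total cost is zero on $Q$ and exceeds $\eta$ outside $Q$.

Deform $v=(u^*,\dots,u^*)$ continuously into $\bar v$ inside $[0,u^*+r]^{k-1}$, moving one coordinate at a time. At each moment at most one coordinate has nonzero cost on $Q$. So $G_y\le\eta$ for all $y\in Q$ throughout.

At the start, $G_x=0$ on $A(u)$. Every minimizer therefore has $g_x(u)=0$, and hence $g'_x(u)=0$ because $g_x\ge0$. At the end, every minimizer lies in $Q$ and has $g_x(u)=h(u)$. Since $g_x\ge h$, it has $g'_x(u)=h'(u)>0$.

The set of moments at which a given $x$ is a minimizer is closed. So the moments having a minimizer with zero derivative, and those having a minimizer with nonzero derivative, form two nonempty closed sets that cover an interval. They intersect, and any common moment gives the required word. ∎

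### A.2 The Input

Apply Lemma A.1 with

$$\sigma=\frac{\beta}{64n},\qquad\eta=\frac{\sigma\beta}{2B},\qquad\text{so that }2\eta\le\sigma\le\beta/4.$$

Let $D>0$ be the difference between the largest and smallest values of $g_x'(u)$ over the minimizers, and put $\lambda=D/(2n)$. These values, in sorted order, have a gap of at least $2\lambda$. Let $Y$ be the set of minimizers below this gap. Let $p$ be a minimizer with the largest derivative. Set

$$K_0=\frac{\beta}{16D},\qquad K=\frac{2B+\beta}{\lambda},\qquad\text{so that }\lambda K_0=2\sigma.$$

A *period with offset $\xi$* consists of $k$ rounds with parameters $v_1,\dots,v_{k-1},u+\xi$. Let $G_x(\xi)$ be the cost of staying at $x$ during it. Choose $\xi_0\in(0,1]$ so small that $u\pm\xi_0\in[0,\ell]$ and, for all $0\le\xi\le\xi_0$, $x\in\mathcal X$, $y\in Y$ and $z\notin Y$,

$$G_z(\xi)\ge G_y(\xi)+\lambda\xi,\qquad G_y(-\xi)\ge G_p(-\xi)+\lambda\xi,\tag{4}$$

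$$G_x(\xi)\ge G_p(\xi)-2D\xi,\qquad G_x(-\xi)\ge G_p(-\xi)-\frac{\beta}{8K}\,\xi,\tag{5}$$

$$G_y(\xi)+\lambda\xi\le2\eta,\qquad G_p(\pm\xi)\le2\eta.\tag{6}$$

This is possible because each inequality is either strict at $\xi=0$, or is an equality there with a strict inequality between the derivatives.

In a period, the learner either switches in none of its $k$ rounds and pays some $G_x(\xi)$, or switches and pays at least $\beta$.

The input is a sequence of *trials*. Each trial has a sign and consists of two parts.

- The *probe* has $k_0=\lceil K_0/\xi_0\rceil$ periods, each with offset $K_0/k_0$. Let $e$ be its last round.
- In the *tail*, the period ending in round $s$ has offset $\pm\xi_s$ according to the sign of the trial, where $\xi_s=\min(\xi_0,\epsilon^{(e)}_s)$. The tail ends when the $\xi_s$ sum to $K$, with the last one reduced to make the sum exact. If that never happens, the tail is infinite.

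The timing does not depend on the signs. Predictions for a tail that are made in rounds $t\le e$ use offset 0, and all other predictions are exact. These predictions are valid because $\xi_s\le\epsilon^{(e)}_s\le\epsilon^{(t)}_s$. Thus the decisions up to round $e$ do not depend on the sign of this trial or of any later one.

Call the learner *passive* in a trial if it makes no switch during the probe and its decision there lies outside $Y$. Otherwise call it *active*.

**Lemma A.2.** *If the learner is passive in a trial with sign $+$, then the trial has local regret at least $\sigma$.*

*Proof.* First suppose that the learner never enters $Y$ during the tail. Fix $y\in Y$. By (4) and (6), each tail period costs the learner at least $G_y(\xi_s)+\lambda\xi_s$. By (2), the local regret is at least $\lambda K-2B=\beta$.

Otherwise, let $\tau$ be the first round of the tail with $y=x_\tau\in Y$. Let $z$ be the decision held during the probe. Let $\Lambda\ge d(z,y)$ be the switching cost paid from the start of the trial through round $\tau$. Compare the learner with a sequence that moves from $z$ to $y$ at the start of the trial and stays there through round $\tau$.

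By (4), this sequence saves at least $\lambda K_0=2\sigma$ in the costs $g$ during the probe. It loses nothing in later periods in which the learner does not switch. At most $\Lambda/\beta$ periods contain a switch, including the last, possibly partial, one. By (6), it loses at most $2\eta$ in each of these. Including switching costs, the total saving is at least

$$2\sigma+\Lambda\Big(1-\frac{2\eta}\beta\Big)-d(z,y)\ge2\sigma-\frac{2\eta B}{\beta}=\sigma.\qquad∎$$

**Lemma A.3.** *Let $m=\lceil8(2B+\sigma)/\beta\rceil$. Suppose $m$ consecutive trials have sign $-$, and the learner is active in at least half of them. Then their union has local regret at least $\sigma$.*

*Proof.* Consider the learner's cost minus the cost of staying at $p$. By (5), the periods of one trial that contain no switch contribute at least $-2DK_0-\beta/8=-\beta/4$ in total. By (6), each period with a switch contributes at least $3\beta/4$. An active trial with no switch is spent at one point of $Y$, so by (4) and (5) it contributes at least $\lambda K-\beta/8\ge\beta/2$.

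Hence every trial contributes at least $-\beta/4$, and every active trial at least $\beta/2$. The total is at least $m\beta/8\ge2B+\sigma$. Apply (2). ∎

### A.3 Completing the Proof

Form groups of $m$ consecutive trials, and choose signs independently for each group. With probability $1/2$, all signs in the group are $-$. Otherwise one uniformly chosen trial has sign $+$ and the rest have sign $-$.

Fix a deterministic learner, a group that ends by round $T$, and the signs of the earlier groups. Consider the learner's behavior when all signs in this group are $-$. If it is active in at least half the trials, Lemma A.3 applies with probability $1/2$. If not, then with probability at least $1/4$ the sign $+$ falls on one of its passive trials. Its observations through that probe are unchanged, so it is still passive and Lemma A.2 applies. In both cases the group has expected local regret at least $\sigma/4$.

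It remains to count groups. Consider a tail period, other than the last, that ends in round $s$. By monotonicity, the sum of $\bar\epsilon^{(e)}$ over this period is at most $k\bar\epsilon^{(e)}_s\le k\xi_s/\xi_0$. So the sum over the whole tail, finite or not, is at most $k(K/\xi_0+1)$.

Each finite window inside the tail contributes at least 1 to that sum, because $\epsilon^{(e)}_s\ge\epsilon^{(t)}_s$ for $t\ge e$. So at most

$$C_0=kk_0+k(K/\xi_0+1)+1$$

windows start in any one trial. At least $I_T/(mC_0)-1$ groups therefore end by round $T$. Lemma 2.2 gives

$$R_T\ge\frac\sigma4\Big(\frac{I_T}{mC_0}-1\Big).$$

None of $\sigma$, $m$ and $C_0$ depends on the profile or on $T$. ∎

## B Proof of Theorem 4.1

Scale $f$ and $d$ to be integers. The *type* of a word $w$ is the matrix $M_w$ minus its least entry, where $M_w=d$ for the empty word. Changing one argument of $M_w$ changes its value by at most $B$. So types have entries in $\{0,\dots,2B\}$, and there are finitely many of them, say $H$. By (1), they are the states of a deterministic automaton that reads $w$.

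Call a type *long* if infinitely many words have it. By pumping, every word of length at least $H$ has a long type. Conversely, for every $h$, each long type has a word with length in $[h,h+H]$. To find one, take a word of that type and of length at least $h$, keep its first $h$ letters, and remove loops from the rest of its run.

Consider the following game. The adversary names a long type $\tau_1$, and the learner names a decision $y_0$. The adversary names a long type $\tau_2$, the learner names $y_1$, and so on. The learner *loses at stage $j$* if $\sum_{i=1}^j\tau_i(y_{i-1},y_i)$ can be decreased by changing $y_1,\dots,y_{j-1}$.

Call a position *bad* if the adversary can force a loss from it within a bounded number of moves. The learner has finitely many moves, so from a position that is not bad it can avoid bad positions forever. Hence one of the following two cases holds.

**Case 1: the learner can avoid losing forever.** Cut the input into blocks $w_1,w_2,\dots$ of length $H$, and feed their types to the learner's strategy. With lookahead $2H$, both $y_{i-1}$ and $y_i$ are known when block $i$ begins. During that block, play a minimizer in the definition of $M_{w_i}(y_{i-1},y_i)$. By the triangle inequality and (1), the cost of the first $j$ blocks is at most

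$$B+\sum_{i\le j}M_{w_i}(y_{i-1},y_i)=B+M_{w_1\cdots w_j}(y_0,y_j).$$

This exceeds the offline optimum by at most $3B$. The leftover rounds cost $O(1)$.

Under a polynomial profile with $b>0$, the next $2H$ predictions are exact from some fixed round on. Starting the strategy in that round gives regret $O(1)$.

**Case 2: the adversary can force a loss by a fixed stage $J$.** Let $W_t\ge1$ be nondecreasing integers such that $\epsilon^{(t)}_s\ge\operatorname{diam}\Theta$ for $s\ge t+W_t$. We can take $W_t=W$ for lookahead $W$, and $W_t\asymp t^{b/a}$ for a polynomial profile. Make the predictions exact for $s<t+W_t$ and constant otherwise.

Build the input from blocks whose types are independent and uniform among the long types. A block starting in round $t$ is a fixed word of its type with length in $[W_t,W_t+H]$. The decision just before a block then depends on no later block.

Form groups of $J+1$ blocks. In a group, let $y_i$ be the learner's decision after $i$ blocks. Given the earlier groups, $y_i$ is a function of the first $i+1$ types. This is a strategy in the game, so some sequence of $J+1$ types defeats it. That sequence has probability at least $H^{-(J+1)}$. When it occurs, (1) and integrality give local regret at least 1.

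Block $i$ starts no later than $s_i$, where $s_1=1$ and $s_{i+1}=s_i+W_{s_i}+H$. Lemma 2.2 now gives the lower bound $cT/W-C$ for lookahead $W$. Together with (3), it gives $\Omega(\Phi_{b/a}(T))$ for a polynomial profile.

For the upper bounds, plan over consecutive intervals on which the predictions are exact, losing at most $B$ on each. These intervals have length $W$ in the first setting. In the second, after a bounded number of rounds, they have length $\asymp t^{b/a}$. ∎

## C Proof of Theorem 5.1

Put $c_t=\alpha-\theta_t$. Up to a term that does not depend on the decisions, round $t$ costs $x_tc_t+\frac12|x_t-x_{t-1}|$.

### C.1 Upper Bound

**Lemma C.1.** *If $\alpha=p/q\in[0,1]$, then lookahead $q$ suffices for zero regret.*

*Proof.* Let $V_t(x)$ be the least cost of rounds $t,\dots,T$ given $x_{t-1}=x$. Put

$$v_t=\tfrac12+V_t(0)-V_t(1),\qquad y_t=v_{t+1}-c_t.$$

The Bellman equation says that $v_t$ is $y_t$ clipped to $[0,1]$. With $j=1-x_{t-1}$, the choice $x_t=1$ is optimal when $y_t\ge j$, and $x_t=0$ is optimal when $y_t\le j$.

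If the lookahead reaches round $T$, the learner knows $y_t$. Otherwise it knows $y_t=F(v)$ and $v_{t+1},\dots,v_{t+q}$ as continuous nondecreasing functions of the unknown $v=v_{t+q}\in[0,1]$.

Suppose that $F(0)<j<F(1)$, and choose $v$ with $F(v)=j$. If some $v_{t+i}(v)$ with $1\le i\le q$ were 0 or 1, then by monotonicity it would equal $v_{t+i}(0)$ or $v_{t+i}(1)$. This would force $F(v)\in\{F(0),F(1)\}$. So all these values lie in $(0,1)$, and no clipping occurs. Therefore

$$v=j+c_t+\dots+c_{t+q-1}=j+p-(\theta_t+\dots+\theta_{t+q-1}).$$

This is an integer in $(0,1)$, a contradiction.

Hence $F\ge j$ throughout or $F\le j$ throughout. In either case the learner knows a decision that is optimal for every continuation. ∎

For general $\alpha$, run this algorithm as if the rent were the nearest fraction $p/q$ with $q\le W$. Changing the rent changes the cost of a decision sequence by $(\alpha-p/q)\sum_tx_t$. All these changes lie in one interval of length $T\Delta_W(\alpha)$, which proves the upper bound.

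### C.2 Lower Bound

Assume $\Delta_W(\alpha)>0$. Let $p/q<\alpha<p'/q'$ be the neighbors of $\alpha$ among the reduced fractions with denominator at most $W$. Then $p'q-pq'=1$ and $q+q'>W$ (Hardy and Wright, 1979, Chapter III). Put $\delta=q\alpha-p$ and $\delta'=p'-q'\alpha$. Since $\Delta_W(\alpha)=\min(\delta/q,\delta'/q')$,

$$1=q\delta'+q'\delta\le\frac{2\delta\delta'}{\Delta_W(\alpha)}.\tag{7}$$

So it suffices to prove $R_T\ge T\delta\delta'/8-3$ for either initial decision. The substitution $(x,\theta,\alpha)\mapsto(1-x,1-\theta,1-\alpha)$ preserves regret and exchanges $\delta$ with $\delta'$. We may therefore assume $\delta\le\delta'$.

Writing $\{\cdot\}$ for the fractional part, we have

$$\delta\le\{k\alpha\}\le1-\delta'\qquad\text{for }1\le k<q+q'.\tag{8}$$

To see this, fix an integer $j$ and write $(k,j)=i(q,p)+i'(q',p')$ with integers $i,i'$. The range of $k$ forces either $i\ge1$ and $i'\le0$, or $i\le0$ and $i'\ge1$. So $k\alpha-j=i\delta-i'\delta'$ is at least $\delta$ or at most $-\delta'$.

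**The input.** Start from $(\tau_0,z_0)=(0,0)$ and take independent steps of two kinds.

- An *up step* has probability $\rho=\delta'/(\delta+\delta')$ and adds $(q,\delta)$.
- A *down step* has probability $1-\rho$ and adds $(q',-\delta')$.

Let $(\tau_j,z_j)$ be the position after $j$ steps. Then $z_j$ is a martingale. Define $S_0=0$ and

$$S_{\tau_j+k}=z_j+\{k\alpha\}\qquad\text{for }1\le k\le\tau_{j+1}-\tau_j.\tag{9}$$

Thus $S_{\tau_j}=z_j$ after an up step, and $S_{\tau_j}=z_j+1$ after a down step. It follows that each $c_t=S_t-S_{t-1}$ is $\alpha$ or $\alpha-1$, so this defines a request sequence. Predictions beyond the lookahead are set to 0.

**Lemma C.2.** *Equation (9) holds for all $1\le k<q+q'$, whatever the steps after step $j$ are.*

*Proof.* We use induction on $k$, for all $j$ at once. If $k$ is at most the length of step $j+1$, the claim is the definition. Otherwise the induction hypothesis shows that $S_{\tau_j+k}-z_j$ equals $\delta+\{(k-q)\alpha\}$ if step $j+1$ is up, and $-\delta'+\{(k-q')\alpha\}$ if it is down.

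In the first case, $\{k\alpha\}-\delta$ lies in $[0,1)$ by (8) and is congruent to $(k-q)\alpha$ modulo 1. So it equals $\{(k-q)\alpha\}$. In the second case, $\{k\alpha\}+\delta'$ lies in $(0,1]$ and is congruent to $(k-q')\alpha$, which is not an integer by (8). So it equals $\{(k-q')\alpha\}$. ∎

Since $W<q+q'$, the decision $x_{\tau_j+1}$ of a deterministic learner depends only on the first $j$ steps.

**A cost identity.** Put $Z_0=0$ and $Z_t=z_{j+1}$ for $\tau_j<t\le\tau_{j+1}$. Let $r_t=S_t-Z_t$. By (8), $r_t\in[0,1]$. Moreover, $r_t=0$ at the end of an up step, and $r_t=1$ at the end of a down step. Summation by parts shows that any decision sequence has cost

$$\sum_{j:\,\tau_j<T}x_{\tau_j+1}(z_{j+1}-z_j)+\sum_{t=1}^Te_t+x_T\big(r_T-\tfrac12\big)+\tfrac12x_0.\tag{10}$$

Here $e_t=1-r_{t-1}$ if the server is switched on in round $t$, $e_t=r_{t-1}$ if it is switched off, and $e_t=0$ otherwise. For the learner, the first sum has mean zero and the second is nonnegative.

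**An offline sequence.** Split the steps into *runs*, where run $i$ consists of $K_i\ge0$ up steps followed by one down step. The $K_i$ are independent and geometric, with $\Pr(K_i\ge l)=\rho^l$ and mean $\omega=\delta'/\delta\ge1$. By (7), a run lasts $q\omega+q'=1/\delta$ rounds on average.

Let $m=\lfloor\omega\rfloor$, and call run $i$ *short* if $K_i\le m$. Keep the server on during every short run, and during the step that immediately follows a short run. Keep it off otherwise. After round 1, this sequence switches on only after down steps and switches off only after up steps. So $\sum_te_t\le1$.

Run $i$ contributes at most $-Y_i$ to the first sum in (10), where

$$Y_i=(\delta'-K_i\delta)\,\mathbf 1[K_i\le m]-\delta\,\mathbf 1[K_i>m].$$

We have $\mathbb E[\delta'-K_i\delta]=0$. By memorylessness, $\mathbb E[\delta'-K_i\delta\mid K_i>m]=-(m+1)\delta$. Therefore

$$\mathbb E\,Y_i=m\delta\rho^{m+1}\ge\frac{\omega\delta}{2}\Big(1-\frac1{\omega+1}\Big)^{\omega+1}\ge\frac{\delta'}8.$$

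Let $N\le T$ be the index of the run containing round $T$. It is a stopping time. Wald's identity for the run lengths gives $\mathbb EN\ge\delta T$. A second application gives $\mathbb E\sum_{i\le N}Y_i\ge T\delta\delta'/8$.

Truncating the last run at round $T$ loses at most $\delta'\le1$. The boundary terms in (10) for the two sequences differ by at most $1/2$. Together with $\sum_te_t\le1$, this gives $\mathbb E[\mathrm{Reg}_T]\ge T\delta\delta'/8-3$. ∎

## D Proof of Corollary 5.2

A prediction with error less than 1 is exact, and one with allowed error at least 1 can be arbitrary. So there are $c_1,c_2>0$ such that, in round $t$, the first $\lfloor c_1t^{b/a}\rfloor$ predictions are exact and those after the first $\lceil c_2t^{b/a}\rceil$ are unconstrained.

For a lower bound, apply Theorem 5.1 with lookahead $\lceil c_2T^{b/a}\rceil$. For an upper bound, restart its algorithm on each interval $[2^i,2^{i+1})$, losing at most $B$ per restart. For a suitable constant $i_0$, this gives

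$$\frac T{16}\,\Delta_{\lceil c_2T^{b/a}\rceil}(\alpha)-3\le R_T\le O(\log T)+\sum_{i_0\le i\le\log_2T}2^i\,\Delta_{\lfloor c_12^{ib/a}\rfloor}(\alpha).\tag{11}$$

**Upper bound on the exponent.** By Dirichlet's theorem, for every $W$ there is a fraction with $q\le W$ and $|\alpha-p/q|\le1/(qW)$. So $\Delta_W\le1/W$, which settles the case $\mu=\infty$.

If $\nu>\mu$, then $|\alpha-p/q|\ge cq^{-\nu}$ for some $c>0$ and all fractions. Dirichlet's fraction therefore has $q^{\nu-1}\ge cW$, and so $\Delta_W=O(W^{-\nu/(\nu-1)})$. Insert this in (11) and let $\nu$ decrease to $\mu$.

**Lower bound on the exponent.** Let $1<\nu<\mu$. There are fractions with arbitrarily large $q$ and $\eta:=|q\alpha-p|\le q^{1-\nu}$. Suppose $W\le1/(2\eta)$. Every fraction different from $p/q$ with denominator at most $W$ has distance at least $1/(qW)-\eta/q\ge\eta/q$ from $\alpha$. Hence

$$\Delta_W\ge\eta/q\ge\eta^{\nu/(\nu-1)}.$$

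Take the largest $T$ with $\lceil c_2T^{b/a}\rceil\le1/(2\eta)$, so that $\eta\asymp T^{-b/a}$. Then (11) gives

$$R_T\ge c'\,T^{\,1-\frac ba\cdot\frac{\nu}{\nu-1}}-3$$

for some $c'>0$ and infinitely many $T$. Let $\nu$ increase to $\mu$.

**Badly approximable rents.** Here $\Delta_W\ge c/W^2$ by definition. The argument for the upper bound applies with $\nu=2$ and gives $\Delta_W=O(W^{-2})$. When $2b<a$, both sides of (11) have order $T^{1-2b/a}$. ∎
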